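\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Distance-Free Muon Without Momentum Tracking:\\ A Short Proof of the Last-Iterate Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Distance-Free Muon is a normalized momentum method that selects its step length by a one-dimensional search. Demidovich, Chakraborty, Malinovsky, Nedi\'c, and Richt\'arik proved that on \(L\)-smooth star-convex functions, in any norm, its last iterate has objective gap \(\widetilde O(LD^2/T)\), although the initial distance \(D\) to a minimizer is unknown to the method. We give a shorter proof of this theorem, including its explicit constant. The original argument bounds the error between the momentum and the gradient and amortizes it over the whole trajectory. We replace that analysis by a one-line be-the-leader inequality, after which a single Lyapunov function contracts at every step, up to a fixed additive term. The proof also gives more: the penalty on the step length can be set to zero, and the constant in the final rate does not depend on the momentum parameter.
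\end{abstract}

\section{Introduction}

A normalized optimizer must be told how far to move. Muon~\citep{jordan2024muon} averages past gradients and steps along the point of the spectral-norm unit ball that minimizes the resulting linear function, so the size of the gradient is discarded. For star-convex objectives, \citet{kovalev2025understanding} showed that such steps, combined with weight decay, converge in objective value when their length is matched to the distance \(D\) to a minimizer.

\citet{demidovich2026distance} proposed three adaptive rules for the step length. Their main result concerns Distance-Free Muon (DF-Muon), the only one of the three whose guarantee needs no bound on the trajectory or on a sublevel set. The method minimizes a regularized upper model of the objective along a ray, and therefore does at least as well, in that model, as the step that knows \(D\). Their Theorem~5.1 turns this observation into a last-iterate rate of \(\widetilde O(LD^2/T)\).

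The difficulty in that theorem is momentum. The direction is optimal for the average \(m_{k+1}\), whereas progress is measured by the current gradient \(g_k\). The usual response is to bound \(\|g_k-m_{k+1}\|_*\) by a discounted sum of earlier step lengths~\citep{cutkosky2020momentum}. This is easy when the lengths are prescribed, but in DF-Muon they are outputs of the search. The original proof therefore carries a weighted sum of squared step lengths through the analysis and uses it at the end to absorb the accumulated error.

This paper shows that the error need not be estimated at all. The direction is optimal for the new momentum and feasible for the old one. Subtracting these two facts gives a bound on its inner product with the current gradient, and the bound telescopes. This is the be-the-leader argument of online learning~\citep{kalai2005efficient}. Section~\ref{sec:related} describes its earlier uses in optimization.

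\paragraph{Contributions.}
Place the origin at \(x_0\), let \(s_k\) be the Muon direction, and let \(\alpha\) be the weight of the newest gradient in the momentum.

\begin{enumerate}
\item \textbf{A proof with no momentum-error estimate.} The nonnegative function \(G(m)=\langle m,x^\star\rangle+D\|m\|_*\) satisfies
\[
    \alpha\langle g_k,Ds_k-x^\star\rangle\le(1-\alpha)G(m_k)-G(m_{k+1}),
\]
whatever the step lengths are. Adding a multiple of \(G(m_k)\) to the Lyapunov function of \citet{demidovich2026distance} reduces their theorem to one scalar linear recursion.

\item \textbf{A sharper statement for the same algorithm.} The original constant contains a term of order \(1/(\rho\alpha^2)\) for small \(\alpha\), where \(\rho\) is the weight of the step penalty. Our bound allows \(\rho=0\), and for the original choice of parameters it gives an \(O(LD^2\log T/T)\) rate with a constant independent of \(\alpha\).
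\end{enumerate}

The algorithm and the comparison with the unknown radius \(D\) are due to \citet{demidovich2026distance}. What changes is the treatment of momentum. Appendix~\ref{app:proofs} contains the complete proof and relies on no result from the literature.

\section{Problem Setup and Assumptions}
\label{sec:setup}

Let \(\mathcal E\) be a finite-dimensional real space with an arbitrary norm \(\|\cdot\|\) and dual norm \(\|g\|_*:=\max_{\|s\|\le1}\langle g,s\rangle\). Muon corresponds to the spectral norm on matrices. The goal is to minimize a continuously differentiable function \(f:\mathcal E\to\mathbb R\) under two assumptions.

\begin{assumption}[Smoothness]
\label{assum:smooth}
There is \(L>0\) with \(\|\nabla f(y)-\nabla f(x)\|_*\le L\|y-x\|\) for all \(x,y\in\mathcal E\).
\end{assumption}

Integrating along the segment from \(x\) to \(y\) gives
\begin{equation}
\label{eq:upper}
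    f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2 .
\end{equation}

\begin{assumption}[Star-convexity]
\label{assum:star}
Some global minimizer \(x^\star\) of \(f\) satisfies
\[
    f(x)-f(x^\star)\le\langle\nabla f(x),x-x^\star\rangle
    \qquad\text{for all }x\in\mathcal E .
\]
\end{assumption}

Since \(\nabla f(x^\star)=0\), the excluded value \(L=0\) would only allow constant functions. For iterates \(x_0,x_1,\ldots\), we write
\[
    g_k:=\nabla f(x_k),\qquad
    \Delta_k:=f(x_k)-f(x^\star),\qquad
    D:=\|x_0-x^\star\| .
\]

\section{Distance-Free Muon for Star-Convex Objectives}
\label{sec:df}

We recall the method of \citet{demidovich2026distance} and then state its guarantee.

\paragraph{Distance certificate.}
Following D-adaptation~\citep{defazio2023learning}, the method keeps a lower estimate \(d_k\) of \(D\). Given any weights \(\omega_i\ge0\), it computes
\begin{equation}
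\label{eq:certificate}
\begin{gathered}
    S_{k+1}=\sum_{i=0}^k\omega_ig_i,\qquad
    B_{k+1}=\sum_{i=0}^k\omega_i\langle g_i,x_0-x_i\rangle,\\
    d_{k+1}=\max\left\{d_k,\frac{[B_{k+1}]_+}{\|S_{k+1}\|_*}\right\},
\end{gathered}
\end{equation}
where the fraction is read as zero if \(S_{k+1}=0\).

\paragraph{Direction and ray.}
The momentum and the direction are
\begin{equation}
\label{eq:direction}
    m_{k+1}=(1-\alpha)m_k+\alpha g_k,
    \qquad
    s_k\in\argmin_{\|s\|\le1}\langle m_{k+1},s\rangle .
\end{equation}
For a radius \(R\ge0\), the candidate iterate is
\[
    z_k(R):=(1-\beta)x_k+\beta(x_0+Rs_k).
\]

\paragraph{Radius search.}
The radius minimizes the upper model \eqref{eq:upper} plus three nonnegative penalties:
\begin{equation}
\label{eq:model}
\begin{aligned}
    \mathcal Q_k(R):={}&f(x_k)+\langle g_k,z_k(R)-x_k\rangle
    +\Bigl(\frac12+\rho\Bigr)L\|z_k(R)-x_k\|^2\\
    &+M\beta L\|z_k(R)-x_0\|^2+\frac{\lambda L\beta^2}{2}(R-d_{k+1})^2 .
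\end{aligned}
\end{equation}
A minimizer over \(R\ge0\) exists, because \(\mathcal Q_k\) is constant if \(s_k=0\) and \(\lambda=0\), and is continuous and coercive otherwise. Ties may be broken arbitrarily.

\begin{algorithm}[H]
\caption{Distance-Free Muon \citep{demidovich2026distance}}
\label{alg:df}
\begin{algorithmic}[1]
\REQUIRE \(x_0\in\mathcal E\), horizon \(T\), \(L\), \(d_0\ge0\), \(\alpha,\beta\in(0,1)\), \(\rho,\lambda\ge0\), \(M>0\)
\STATE \(m_0\gets\nabla f(x_0)\)
\FOR{\(k=0,1,\ldots,T-1\)}
    \STATE Compute \(d_{k+1}\) from \eqref{eq:certificate}, and \(m_{k+1},s_k\) from \eqref{eq:direction}
    \STATE Pick \(R_k\in\argmin_{R\ge0}\mathcal Q_k(R)\) and set \(x_{k+1}\gets z_k(R_k)\)
\ENDFOR
\STATE \textbf{return} \(x_T\)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Last-iterate rate of Distance-Free Muon]
\label{thm:main}
Under Assumptions~\ref{assum:smooth} and~\ref{assum:star}, run Algorithm~\ref{alg:df} with \(0\le d_0\le D\), \(M\ge2(1+2\rho)\), and \(\alpha\ge\beta/2\). Put \(C_0:=1+2\rho+\lambda/2+M\). Then, for all \(T\ge1\),
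\begin{equation}
\label{eq:main}
    \Delta_T\le\Bigl(1-\frac\beta2\Bigr)^T\Delta_0
    +\max\Bigl\{2C_0,\frac1\alpha\Bigr\}L\beta D^2 .
\end{equation}
When \(\rho>0\) and \(\alpha>\beta/2\), the constant satisfies
\begin{equation}
\label{eq:constant}
    \max\Bigl\{2C_0,\frac1\alpha\Bigr\}
    \le 2C_0+\frac{4(1-\alpha)^2}{\rho(\alpha-\beta/2)^2}.
\end{equation}
When \(\beta=2\log(T+1)/T\le\alpha\), the last iterate satisfies
\begin{equation}
\label{eq:rate}
    \Delta_T\le\bigl(1+4C_0\log(T+1)\bigr)\frac{LD^2}{T}.
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:constant} is the constant in Theorem~5.1 of \citet{demidovich2026distance}, and \eqref{eq:rate} uses their choice of \(\beta\). Both assertions of that theorem are therefore recovered over its whole parameter range. For example, with \(\rho=\lambda=1\), \(M=6\), and \(\alpha=0.05\), the left-hand side of \eqref{eq:constant} is \(20\) and the right-hand side exceeds \(1463\).

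The proof, in Appendix~\ref{app:proofs}, starts from \(\mathcal Q_k(R_k)\le\mathcal Q_k(D)\), as the original does. After star-convexity and two elementary norm estimates, the one term left to control is \(\langle g_k,x_0+Ds_k-x^\star\rangle\). The original bounds it by \(2D\|g_k-m_{k+1}\|_*\). It then derives and unrolls a recursion for this error, exchanges a doubly discounted sum, and applies the Cauchy--Schwarz and Young inequalities to charge the result to the step penalty. Lemma~\ref{lem:leader} replaces all of these steps.

\section{Related Work}
\label{sec:related}

\paragraph{Momentum tracking for Muon.}
The closest work is \citet{demidovich2026distance}, whose Appendix~C contains the only earlier proof of the DF-Muon guarantee that we know. We take from it the comparison radius, the argument that \(d_k\le D\), the estimates of the quadratic penalties, and two of the three terms of the Lyapunov function. Its treatment of momentum belongs to a line that runs from normalized SGD~\citep{cutkosky2020momentum} to general norms~\citep{kovalev2025understanding} and to recent analyses of Muon variants~\citep{li2026last,malinovsky2026byzantine}. Those four papers cover stochastic gradients. Our result, like the theorem it reproves, is deterministic.

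\paragraph{Be-the-leader and averaged conditional gradients.}
Lemma~\ref{lem:leader} is the induction step of the be-the-leader lemma~\citep{kalai2005efficient}, written for exponentially weighted linear losses. In convex optimization, the same step underlies conditional gradient methods that minimize an average of past linear models~\citep{lan2013complexity,nesterov2018complexity}, including the heavy-ball Frank--Wolfe method of \citet{li2021heavy}. \citet{wang2021noregret} develop the link between online learning and such methods systematically. The conditional gradient methods above operate on a given bounded set. Here the set is the ball of unknown radius \(D\), the iterates are not constrained to it, and the lemma is applied to points that the algorithm never computes.

\paragraph{Lyapunov functions for Lion and Muon.}
\citet{chen2024lion} analyze Lion with a Lyapunov function containing a Fenchel--Young gap between the momentum and the current iterate, and \citet{chen2025muon} extend this framework to Muon. Our function \(G\) is a gap of the same kind for the ball of radius \(D\), evaluated at \(x^\star\). Evaluating it there keeps it nonnegative wherever the iterates go.

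\section{Conclusion}

We reproved the last-iterate guarantee of Distance-Free Muon by a one-step Lyapunov argument in which the momentum is never compared with the gradient. The argument shows that the step penalty, and the dependence of the rate constant on the momentum parameter, were needed only by the earlier analysis. It remains to be seen whether a similar argument handles stochastic gradients, where the noise enters the radius search as well as the direction.

\appendix

\section{Proofs for Distance-Free Muon}
\label{app:proofs}

We work under the hypotheses of Theorem~\ref{thm:main}. The algorithm and the assumptions commute with translations, so we take \(x_0=0\) and hence \(D=\|x^\star\|\). Define
\[
    G(m):=\max_{\|s\|\le1}\langle m,x^\star-Ds\rangle
    =\langle m,x^\star\rangle+D\|m\|_*\ge0
\]
and the Lyapunov function
\[
    V_k:=\Delta_k+M\beta L\|x_k\|^2+\frac\beta\alpha\,G(m_k).
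\]

\subsection{One-step inequalities}

\begin{lemma}[Be-the-leader inequality]
\label{lem:leader}
For all \(k\ge0\),
\[
    \alpha\langle g_k,Ds_k-x^\star\rangle\le(1-\alpha)G(m_k)-G(m_{k+1}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:direction}, \(s_k\) attains the maximum defining \(G(m_{k+1})\), and it is feasible in the one defining \(G(m_k)\). Thus
\[
    G(m_{k+1})=\bigl\langle(1-\alpha)m_k+\alpha g_k,\;x^\star-Ds_k\bigr\rangle
    \le(1-\alpha)G(m_k)+\alpha\langle g_k,x^\star-Ds_k\rangle .
    \qedhere
\]
\end{proof}

\begin{lemma}[Lyapunov contraction]
\label{lem:contraction}
For all \(k\ge0\),
\[
    V_{k+1}\le\Bigl(1-\frac\beta2\Bigr)V_k+C_0L\beta^2D^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:upper} and the choice of \(R_k\),
\begin{equation}
\label{eq:compare}
    f(x_{k+1})+M\beta L\|x_{k+1}\|^2\le\mathcal Q_k(R_k)\le\mathcal Q_k(D).
\end{equation}
We bound the terms of \(\mathcal Q_k(D)\) in turn, using \(z_k(D)-x_k=\beta(Ds_k-x_k)\). For the linear term, star-convexity and Lemma~\ref{lem:leader} give
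\[
\begin{aligned}
    \langle g_k,z_k(D)-x_k\rangle
    &=\beta\langle g_k,x^\star-x_k\rangle+\beta\langle g_k,Ds_k-x^\star\rangle\\
    &\le-\beta\Delta_k+\frac\beta\alpha\bigl((1-\alpha)G(m_k)-G(m_{k+1})\bigr).
\end{aligned}
\]
For the two squared norms, convexity of \(\|\cdot\|^2\) and \(\|s_k\|\le1\) give
\[
    \|z_k(D)-x_k\|^2\le2\beta^2\bigl(\|x_k\|^2+D^2\bigr),
    \qquad
    \|z_k(D)\|^2\le(1-\beta)\|x_k\|^2+\beta D^2 .
\]
For the last term, star-convexity gives \(\langle g_i,x_i-x^\star\rangle\ge0\) for every \(i\), so \(B_j\le-\langle S_j,x^\star\rangle\le D\|S_j\|_*\) for every \(j\ge1\). Hence \(0\le d_{k+1}\le D\) by \eqref{eq:certificate}, and \((D-d_{k+1})^2\le D^2\).

Insert these four bounds into \eqref{eq:compare}, subtract \(f(x^\star)\), and move the term in \(G(m_{k+1})\) to the left:
\[
\begin{aligned}
    V_{k+1}\le{}&(1-\beta)\Delta_k
    +\Bigl(1-\beta+\frac{1+2\rho}{M}\beta\Bigr)M\beta L\|x_k\|^2\\
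    &+(1-\alpha)\frac\beta\alpha\,G(m_k)+C_0L\beta^2D^2 .
\end{aligned}
\]
The three summands of \(V_k\) are nonnegative. Since \(M\ge2(1+2\rho)\) and \(\alpha\ge\beta/2\), each is multiplied by at most \(1-\beta/2\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let \(\theta:=(1-\beta/2)^T\). Iterating Lemma~\ref{lem:contraction} from \(x_0=0\) and \(m_0=g_0\) gives
\begin{equation}
\label{eq:iterated}
    \Delta_T\le V_T\le
    \theta\Bigl(\Delta_0+\frac\beta\alpha\,G(g_0)\Bigr)+(1-\theta)\,2C_0L\beta D^2 .
\end{equation}
Star-convexity at \(x_0=0\) reads \(\Delta_0+\langle g_0,x^\star\rangle\le0\). Together with smoothness and \(\nabla f(x^\star)=0\), this yields
\begin{equation}
\label{eq:initial}
    \Delta_0+G(g_0)\le D\|g_0\|_*\le LD^2 .
\end{equation}
In particular \(G(g_0)\le LD^2\), so \eqref{eq:iterated} gives
\(\Delta_T\le\theta\Delta_0+\bigl(\theta/\alpha+(1-\theta)2C_0\bigr)L\beta D^2\),
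which implies \eqref{eq:main}.

For \eqref{eq:constant}, put \(t:=(1-\alpha)/(\alpha-\beta/2)\) and note that
\[
    \frac1\alpha\le1+t\le1+\rho+\frac{t^2}{4\rho}\le2C_0+\frac{4t^2}{\rho}.
\]

Finally, let \(\beta=2\log(T+1)/T\le\alpha\). Then \(\theta\le e^{-\beta T/2}\le1/T\) and \(\beta/\alpha\le1\). Hence \eqref{eq:iterated} and \eqref{eq:initial} give \(\Delta_T\le LD^2/T+2C_0L\beta D^2\), which is \eqref{eq:rate}.
\end{proof}

\begin{remark}[Removing the horizon and the logarithm]
Because the argument concerns one step at a time, it also covers a decreasing \(\beta\). Suppose that step \(k\) of the algorithm, and the definition of \(V_k\), use \(\beta_k:=4/n_k\) with \(n_k:=k+4/\alpha\). Then \(\beta_k\le\beta_0=\alpha\). Lemma~\ref{lem:contraction} holds with \(\beta=\beta_k\), since replacing \(\beta_k\) by \(\beta_{k+1}\) in \(V_{k+1}\) can only decrease it. Multiplying by \(n_k(n_k-1)\) gives
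\[
    n_k(n_k-1)V_{k+1}\le(n_k-1)(n_k-2)V_k+16C_0LD^2 .
\]
This telescopes, and \(V_0\le LD^2\) by \eqref{eq:initial}. The modified method therefore satisfies
\[
    \Delta_T\le16LD^2\Bigl(\frac{C_0}{T}+\frac1{\alpha^2T^2}\Bigr)
    \qquad\text{for all }T\ge1 .
\]
\end{remark}

\end{document}
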